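# LOWER BOUNDS AND OPTIMAL COEFFICIENTS FOR CONVOLUTION POWER ESTIMATORS IN COMPOUND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process with unknown intensity $c\in[c_0,c_1]$ is sampled with step $\Delta$ up to its $n$-th nonzero increment. Its jump density lies in a Sobolev ball of regularity $\alpha$ and is estimated in $L^2$. We first consider linear combinations of $d$ empirical convolution powers, with arbitrary data-driven coefficients and a common cutoff. For fixed $\Delta$ with $c_1\Delta<\pi$, their minimax risk has exact order $n^{-2\alpha/(2\alpha+1)}+d^{-5/2}\rho^{2d}$, where $\rho<1$ is given by a conformal map. For $c_1\Delta\ge\pi$, they cannot be uniformly consistent, however large $d$ is. We then consider all estimators of degree $d$ in the increments. For bounded $\Delta$, their maximal risk is at least of order $d^{-3}\tanh^{2d}(c_1\Delta/2)$. For even densities and fixed $\Delta$, this term is sharp up to a factor $d$. For general densities and $c_1\Delta\le0.6$, we construct an estimator of degree $d$ whose truncation error is exponentially smaller than that of any combination of $d$ convolution powers.

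**Keywords.** Compound Poisson process. Convolution. Faber polynomials. Lower bound. Nonparametric estimation. U-statistics.

**AMS Classification.** 62G07 - 62C20 - 60G51 - 30E10.

## 1. Introduction

When claims or batch arrivals are recorded through periodic totals only, the law of a single jump has to be recovered from random sums. The usual model is
$$X_t=\sum_{j=1}^{N_t}\xi_j,$$
where $(N_t)$ is a Poisson process with intensity $c$ and the $\xi_j$ are i.i.d. with density $f$, independent of $(N_t)$. Both $f$ and $c\in[c_0,c_1]$ are unknown, with $0<c_0\le c_1$.

The path is recorded with step $\Delta$ up to the $n$-th nonzero increment. We denote by $S=(S_1,\dots,S_n)$ the ranks of the nonzero increments and by $Z_1,\dots,Z_n$ their values. Put $\theta=c\Delta$, $\lambda=c_1\Delta$ and $f^*(t)=\int e^{itx}f(x)dx$. The common density $g$ of the $Z_j$ satisfies
$$w(t):=1+(e^\theta-1)g^*(t)=e^{\theta f^*(t)}.\tag{1}$$

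Buchmann and Grübel (2003) inverted the compounding operation by a series of convolution powers. Duval (2013) estimated $f$ by truncating the Taylor series of the logarithm in (1), which converges for $\theta<\log2$. Comte, Duval and Genon-Catalot (2014) estimated the convolution powers $g^{\star m}$ by
$$\widehat{g_\ell^{\star m}}(x)=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}e^{-itx}\tilde g^*(t)^m\,dt,\qquad \tilde g^*(t)=\frac1n\sum_{j=1}^ne^{itZ_j}.$$
Their estimator of $f$ has the form
$$\hat f=\sum_{m=1}^da_m\,\widehat{g_\ell^{\star m}},\tag{2}$$
where $d=K+1$ and the $a_m$ are estimated Taylor coefficients. For $\lambda\le(\log2)/2$, they bound its risk on Sobolev balls by a multiple of
$$\psi_n+\Delta^{2K+2},\qquad \psi_n=n^{-2\alpha/(2\alpha+1)}.\tag{3}$$

Another line of work uses the distinguished logarithm of the empirical characteristic function; see van Es *et al.* (2007), Coca (2018) and Duval and Kappus (2019). Under tail conditions, this gives the optimal rate for every fixed $\Delta$. Belomestny *et al.* (2024) treat other counting laws. Coca (2018) observes that the logarithm amounts to using corrections of all orders, and that it is the principal logarithm when $\theta<\pi$.

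The lower bounds in this literature concern unrestricted estimators and do not involve $K$. To our knowledge, it has not been determined whether the second term of (3) is necessary, nor how far better coefficients can carry the method. We obtain three answers.

* **The range of the method is exactly $\lambda<\pi$.** For fixed $\Delta$ in this range, the best risk of (2) has order $\psi_n+d^{-5/2}\rho(\lambda)^{2d}$. Outside it, the risk is bounded away from zero (Theorem 3.1).
* **The term $\Delta^{2K+2}$ is necessary** for every estimator that is a sum of functions of at most $K+1$ of the $Z_j$ (Theorem 4.1). For even densities, the lower bound has the right exponential order in the degree at every fixed $\Delta$ (Theorem 4.2).
* **Convolution powers do not make the best use of a given degree.** As $\lambda\to0$, the best geometric base for their bias is $\rho(\lambda)\sim\lambda$. An estimator using the frequencies $t,2t,3t,\dots$ together has a base equivalent to $\lambda/2$, which is optimal to first order (Theorem 4.3). A degree of order $\log n$ gives the rate $\psi_n$ at every fixed $\Delta$, even beyond $\pi$ (Theorem 4.4).

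Several ingredients are classical. The polynomial form of the mean of a U-statistic goes back to Halmos (1946). Its link with best approximation is used by Lepski *et al.* (1999) and Paninski (2003), and degree-restricted risks are studied in other models by Schramm and Wein (2022). For Faber polynomials and the failure of mean polynomial approximation on crescents, see Gaier (1987). Beckermann and Reichel (2009) use Faber polynomials for matrix functions.

Section 2 defines the classes of estimators. Section 3 treats convolution powers and Section 4 treats general estimators of degree $d$. Numerical values are given in Section 5 and remarks in Section 6. Section 7 contains the proofs, and Section 8 recalls a result on Faber polynomials.

## 2. Preliminary results

The $Z_j$ are i.i.d. and independent of $S$, and $S_n$ is a sum of $n$ independent geometric variables with parameter $1-e^{-\theta}$ (Comte *et al.*, 2014, Proposition 2.1). The law of $S$ does not depend on $f$.

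Fix $\alpha,R>0$. Let $\mathcal S$ be the set of probability densities such that
$$\int(1+t^2)^\alpha|f^*(t)|^2dt\le R,$$
and let $\mathcal S^{\rm ev}$ be its subset of even densities. No tail condition is imposed. We compare two classes of estimators.

* $\mathcal C_d$ consists of the estimators (2), where $a_1,\dots,a_d$ and $\ell$ are arbitrary functions of all the data.
* $\mathcal D_d$ consists of the estimators of degree at most $d$, that is,
$$\hat f=\sum_{I\subset\{1,\dots,n\},\ |I|\le d}\Psi_I\big(S,(Z_j)_{j\in I}\big),$$
where the $\Psi_I$ are arbitrary measurable maps into $L^2(\mathbb R)$.

The estimator of Comte *et al.* belongs to $\mathcal C_{K+1}$, even with its adaptive cutoff. With a deterministic cutoff, it also belongs to $\mathcal D_{K+1}$, as do all U- and V-statistics of order $K+1$. For a class $\mathcal A$ of estimators and a class $\mathcal F$ of densities, set
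$$\mathcal R_n(\mathcal A,\mathcal F)=\inf_{\hat f\in\mathcal A}\ \sup_{c\in[c_0,c_1]}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2 .$$

The positive constants $C,\kappa$ may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, may depend on $\alpha,R,c_0,c_1,\Delta$, but never on $n$ or $d$. A bound is *uniform for $\lambda\le\Lambda$* if the dependence on $\Delta$ can be replaced by dependence on $\Lambda$.

Let $\hat\theta$ be the projection of $-\log(1-n/S_n)\in(0,+\infty]$ on $[c_0\Delta,\lambda]$. For $k\le n$, define
$$\hat w_k(t)=1+\frac{e^{\hat\theta}-1}{k}\sum_{j=1}^ke^{itZ_j},\qquad \hat w=\hat w_n .$$

**Proposition 2.1.** *Let $\Lambda<\infty$. Uniformly for $\lambda\le\Lambda$, every estimator has maximal risk at least $\kappa\psi_n$ over $\mathcal S^{\rm ev}$ when $c=c_1$, and for all $c,f,t$,*
$$\mathbb E|\hat\theta-\theta|^2+\mathbb E|\hat w(t)-w(t)|^2\le C\lambda^2/n.\tag{4}$$
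*For fixed $\Delta$ and $\delta>0$, with constants depending also on $\delta$,*
$$\mathbb P(|\hat w_k(t)-w(t)|>\delta)\le Ce^{-\kappa k}.\tag{5}$$

All our upper bounds use the cutoff $\ell=n^{1/(2\alpha+1)}$. Then $\ell/n=\psi_n$, and the frequencies $|t|>\pi\ell$ contribute at most $R\psi_n$ to the risk.

## 3. Estimation of $f$ by convolution powers

We begin with a single density and no statistical error.

**Proposition 3.1.** *Let $f\in L^2(\mathbb R)$ be a density with a finite first moment. Then $f$ belongs to the closed linear span of $(g^{\star m})_{m\ge1}$ in $L^2(\mathbb R)$ if and only if*
$$c\Delta\,\sup_t|\operatorname{Im}f^*(t)|<\pi .$$

For $\lambda<\pi$, the set
$$\Gamma=\{e^v:\ v\in\mathbb C,\ |v|\le\lambda\}$$
is bounded by an analytic Jordan curve and does not meet $(-\infty,0]$. Let $\Phi$ map its exterior conformally onto $\{|z|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Define
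$$\rho(\lambda)=1/|\Phi(0)|\in(0,1).$$

**Theorem 3.1.** *Fix $\Delta>0$. For all $n,d\ge1$,*
$$\mathcal R_n(\mathcal C_d,\mathcal S)\asymp\begin{cases}\psi_n+d^{-5/2}\rho(\lambda)^{2d}&\text{if }\lambda<\pi,\\ 1&\text{if }\lambda\ge\pi.\end{cases}$$
*The lower bounds hold even if $c=c_1$ is known.*

Coefficients attaining the upper bound are given by (8) and (9) below. The lower bounds other than $\psi_n$ use only translates of one Gaussian density.

For $\lambda<\pi$ and any large enough constant $A$, it follows that the least $d$ with $\mathcal R_n(\mathcal C_d,\mathcal S)\le A\psi_n$ is
$$\frac{\frac{\alpha}{2\alpha+1}\log n-\frac54\log\log n}{\log(1/\rho(\lambda))}+O(1).$$
The next result locates $\rho$. It shows that the coefficient of $\log n$ grows faster than any power of $1/(\pi-\lambda)$ as $\lambda\uparrow\pi$.

**Proposition 3.2.** *We have $\rho(\lambda)\ge\tanh\lambda$ for $\lambda<\pi$, and $\rho(\lambda)\le\sin\lambda$ for $\lambda<\pi/2$. For $3\le\lambda<\pi$ and an absolute constant $C$,*
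$$\log\frac1{\rho(\lambda)}\le C\exp\Big(-\frac1{2\sqrt{\pi-\lambda}}\Big).$$

## 4. Estimation of $f$ by estimators of degree $d$

We now keep only the restriction on the degree. The lower bound rests on an explicit curve of jump densities along which $g$ moves on a straight line.

**Theorem 4.1.** *Let $\Lambda<\infty$. For all $n,d\ge1$, uniformly for $\lambda\le\Lambda$,*
$$\mathcal R_n(\mathcal D_d,\mathcal S)\ge\mathcal R_n(\mathcal D_d,\mathcal S^{\rm ev})\gtrsim\psi_n+d^{-3}\tanh^{2d}(\lambda/2).$$
*This holds even if $c=c_1$ is known.*

For even densities, convolution powers nearly attain this bound, with no restriction on $\lambda$.

**Theorem 4.2.** *Fix $\Delta>0$. For all $n,d\ge1$,*
$$\mathcal R_n(\mathcal C_d\cap\mathcal D_d,\mathcal S^{\rm ev})\lesssim\psi_n+d^{-2}\tanh^{2d}(\lambda/2).$$

Thus the least degree giving the rate $\psi_n$ on $\mathcal S^{\rm ev}$ is
$$\frac{\alpha}{2\alpha+1}\,\frac{\log n}{\log\coth(\lambda/2)}+O(\log\log n).$$

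Without symmetry, the bases in Theorems 3.1 and 4.1 differ by a factor close to 2 for small $\lambda$. This factor can be gained. For $\theta<\log2$, let $r(\theta)\in(0,1)$ solve $2r/(1+r^2)=e^\theta-1$. Put $\hat r=r(\hat\theta)$ and, for $|z|<1$,
$$\beta_j(t)=\frac{e^{itZ_j}+\hat r}{1+\hat re^{itZ_j}},\qquad H_t(z)=\frac1n\sum_{j=1}^n\frac{1+z\beta_j(t)}{1-z\beta_j(t)},\qquad H_\infty(z)=\frac{1+z\hat r}{1-z\hat r}.$$
Since $|\beta_j(t)|=1$, both $H_t$ and $H_\infty$ have positive real part. Writing $\operatorname{Log}$ for the principal logarithm, we define coefficients $L_m(t)$ and an estimator $\hat f$ by
$$\operatorname{Log}H_t(z)-\operatorname{Log}H_\infty(z)=\sum_{m\ge1}L_m(t)z^m,\qquad \hat f^*(t)=\frac{1_{\{|t|\le\pi\ell\}}}{\hat\theta}\sum_{m=1}^dL_m(t)\,\hat r^{\,m}.\tag{6}$$
The coefficient $L_m(t)$ is a polynomial of degree at most $m$ in the averages $n^{-1}\sum_j\beta_j(t)^k$, $k\le m$. Hence $\hat f\in\mathcal D_d$.

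**Theorem 4.3.** *Let $\Lambda<\log2$. For all $n,d\ge1$, $c\in[c_0,c_1]$ and $f\in\mathcal S$, uniformly for $\lambda\le\Lambda$, the estimator (6) satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim\psi_n+d^4\,r(\lambda)^{2d}.$$

Both $r(\lambda)$ and $\tanh(\lambda/2)$ equal $\lambda/2+O(\lambda^2)$. Moreover, $r(\lambda)<\tanh\lambda$ is equivalent to $e^\lambda-1<\tanh2\lambda$. This holds at $\lambda=0.6$, hence on $(0,0.6]$ by convexity. In that range, which contains the one of Comte *et al.*, we therefore have $r(\lambda)<\rho(\lambda)$.

For a fixed degree, Theorems 4.1 and 4.3 show that (3) is the exact order.

**Corollary 4.1.** *Fix $K\ge0$. Uniformly for $\lambda\le(\log2)/2$, with constants depending on $K$,*
$$\mathcal R_n(\mathcal D_{K+1},\mathcal S)\asymp\psi_n+\Delta^{2K+2}.$$

Finally, the threshold $\pi$ comes from the form (2), and not from the degree.

**Theorem 4.4.** *For every fixed $\Delta>0$, there is a constant $A$ such that $\mathcal R_n(\mathcal D_d,\mathcal S)\lesssim\psi_n$ whenever $d\ge A\log n$.*

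By Theorem 4.1, the order $\log n$ cannot be reduced.

## 5. Numerical values

Table 1 compares the geometric bases of the bias at the three values of $c\Delta$ used in the simulations of Comte *et al.* It says nothing about the multiplicative constants.

| $\lambda$ | Taylor series, $e^\lambda-1$ | Best convolution powers, $\rho(\lambda)$ | Estimator (6), $r(\lambda)$ | Lower bound, $\tanh(\lambda/2)$ |
|---|---|---|---|---|
| 0.10 | 0.105 | 0.099 to 0.100 | 0.053 | 0.050 |
| 0.25 | 0.284 | 0.244 to 0.248 | 0.145 | 0.124 |
| 0.40 | 0.492 | 0.379 to 0.390 | 0.263 | 0.197 |

*Table 1. Geometric bases. The intervals for $\rho$ come from Proposition 3.2.*

Proposition 3.1 also applies to their examples. The centered Gaussian and Laplace densities are limits of combinations of convolution powers for every $\Delta$. For the Gamma density with shape 5 and scale 1, we have $\operatorname{Im}f^*(\tan\phi)=\cos^5\phi\,\sin5\phi$, which is maximal at $\phi=\pi/12$. This density is such a limit if and only if $c\Delta<\pi/\cos^6(\pi/12)\approx3.868$.

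## 6. Concluding remarks

Suitable coefficients extend the convolution power method to all $\lambda<\pi$, and no coefficients extend it further on $\mathcal S$. For a fixed degree and $\Delta\to0$, the Taylor coefficients already give the best order.

Two gaps remain. Theorems 4.1 and 4.2 differ by a factor $d$. On the full ball $\mathcal S$, the best base for $\mathcal D_d$ is determined only to first order as $\lambda\to0$. Also, our cutoff depends on $\alpha$, and the estimator of Theorem 4.4 is not meant for computation.

## 7. Appendix: Proofs

Throughout, $h$ is a centered Gaussian density with $h^*(t)=e^{-\sigma^2t^2/2}$, where $\sigma$ is so large that $\int(1+t^2)^\alpha h^*(t)^2dt\le R/4$. The Lebesgue measure of a set $B$ is denoted by $|B|$.

### 7.1. Proof of Proposition 2.1

The function $\theta\mapsto1/(1-e^{-\theta})$ has a derivative of modulus at least $e^{-\lambda}/\lambda^2$ on $(0,\lambda]$. Therefore
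$$|\hat\theta-\theta|\le e^\lambda\lambda^2\,|S_n/n-\mathbb E(S_n/n)|.$$
We also have
$$|\hat w_k(t)-w(t)|\le e^\lambda|\hat\theta-\theta|+(e^\lambda-1)\Big|\frac1k\sum_{j\le k}e^{itZ_j}-g^*(t)\Big|.$$
Since $\operatorname{Var}(S_n/n)\le C/(n\lambda^2)$, we obtain (4). Chernoff's bound for geometric variables and Hoeffding's inequality give (5).

The lower bound is standard. Take a nonzero smooth $\phi$ supported in $(0,1)$ with integral zero, and $J=\lceil n^{1/(2\alpha+1)}\rceil$. Consider the functions
$$h(x)+\delta J^{-\alpha}\sum_{j=0}^{J-1}e_j\,\phi(J|x|-j),\qquad e\in\{0,1\}^J.$$
The sum has Sobolev norm $O(J^\alpha)$, by interpolation between integer orders. For small $\delta$, these functions thus belong to $\mathcal S^{\rm ev}$. For two neighbouring vectors $e$, the squared distance and the Kullback divergence are of order $\delta^2J^{-2\alpha-1}$.

Revealing the individual jumps shows that the divergence between the laws of $Z_1$ is at most $\lambda/(1-e^{-\lambda})\le1+\lambda$ times that between the jump densities. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives the bound $\kappa J^{-2\alpha}$. □

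### 7.2. Proof of Proposition 3.1

Suppose that $\theta\sup|\operatorname{Im}f^*|<\pi$. Then $w$ takes its values in a compact subset of $\mathbb C\setminus(-\infty,0]$, and $\theta f^*=\operatorname{Log}w$. By Runge's theorem, $\operatorname{Log}z/(z-1)$ is a uniform limit of polynomials on this compact set. Multiplying by $w-1=(e^\theta-1)g^*\in L^2$ gives the required approximation.

Otherwise, $\theta\operatorname{Im}f^*(t_0)=\pi$ for some $t_0$, because $\operatorname{Im}f^*$ is odd, continuous and vanishes at infinity. Then $w(-t_0)=w(t_0)$. As $w$ is $C^1$, the linear form
$$T(\phi)=\int_{-t_0}^{t_0}\phi^*(t)w'(t)\,dt$$
is continuous on $L^2$. It vanishes at each $g^{\star m}$, being then the integral of a polynomial along a closed curve. On the other hand,
$$\theta\,T(f)=\big[(\theta f^*-1)w\big]_{-t_0}^{t_0}=2\pi i\,w(t_0)\ne0.\qquad\square$$

### 7.3. Proof of the upper bound in Theorem 3.1

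For $\lambda\ge\pi$, take $\hat f=0$. For $\lambda<\pi$, we first reduce the problem to approximation.

**Lemma 7.1.** *Fix $\Delta$ and $\mathcal F\subset\mathcal S$. Let $\Gamma_0$ be a compact set containing $1$ and all values of $w$, for $f\in\mathcal F$ and $c\in[c_0,c_1]$. Let $P_d$ be polynomials of degree at most $d$, with $P_d(1)=0$, bounded uniformly in $d$ on a fixed neighbourhood of $\Gamma_0$. For $d\le\sqrt n$,*
$$\mathbb E\|\hat f-f\|^2\lesssim\psi_n+\int|P_d(w(t))-\theta f^*(t)|^2dt,\tag{7}$$
*where $\hat f\in\mathcal C_d\cap\mathcal D_d$ is defined by*
$$\hat f^*=\hat\theta^{-1}P_d(\hat w)\,1_{[-\pi\ell,\pi\ell]}.\tag{8}$$

*Proof.* By Cauchy's inequality, $P_d'$ is uniformly bounded within some distance $\delta$ of $\Gamma_0$. A polynomial of degree at most $d$ bounded by $C$ on $\{|z-1|\le\delta\}$ is bounded by $C(|z-1|/\delta)^d$ outside this disc. As $|\hat w|\le e^\lambda$, we get
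$$|P_d(\hat w)-P_d(w)|\le C|\hat w-w|+C^d\,1_{\{|\hat w-w|>\delta\}}.$$
By (4) and (5), the left side has second moment $O(1/n)$ when $d\le\sqrt n$. On $[-\pi\ell,\pi\ell]$,
$$|\hat f^*-f^*|\lesssim|P_d(\hat w)-P_d(w)|+|P_d(w)-\theta f^*|+|\hat\theta-\theta|.$$
Squaring and integrating gives (7). □

Let $F_d$ be the Faber polynomials of $\Gamma$ (Lemma 8.1), and write $\rho=\rho(\lambda)$. By symmetry, $\Phi$ is real on $(-\infty,0]$. Its derivative does not vanish there and has a positive limit at $-\infty$. Hence $|\Phi(-x)|\ge\rho^{-1}(1+\kappa x)$ for $x\ge0$. For $d$ larger than some $d_0$, Lemma 8.1 gives
$$|F_d(-x)|\ge\tfrac12\rho^{-d}(1+\kappa x)^d .$$
For these $d$, set
$$P_d(z)=(z-1)\int_0^\infty\frac{F_d(-x)-F_d(z)}{F_d(-x)\,(z+x)}\,\frac{dx}{1+x}.\tag{9}$$
This is a polynomial of degree at most $d$. Since $\operatorname{Log}z=(z-1)\int_0^\infty[(z+x)(1+x)]^{-1}dx$, we have
$$|\operatorname{Log}z-P_d(z)|=\Big|(z-1)F_d(z)\int_0^\infty\frac{dx}{F_d(-x)(z+x)(1+x)}\Big|\le C\,\frac{\rho^d}{d}\,|z-1|\,|F_d(z)|\tag{10}$$
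on each compact subset of $\mathbb C\setminus(-\infty,0]$. On $\Gamma\cup\{1<|\Phi|\le\rho^{-1/2}\}$, we have $|F_d|\le C\rho^{-d/2}$. So the $P_d$ are uniformly bounded there, and Lemma 7.1 applies.

The function $\log|\Phi(e^v)|$ is smooth near the circle $|v|=\lambda$. It vanishes on this circle and has a positive radial derivative there. For some $0<\delta_0<\min(\lambda,\pi-\lambda)$, therefore,
$$\kappa\le\frac{\log|\Phi(e^v)|}{|v|-\lambda}\le C\qquad\text{if }0<\big||v|-\lambda\big|\le\delta_0.\tag{11}$$
Lemma 8.1 and the maximum principle now give $|F_d(e^v)|\le Ce^{-\kappa d(\lambda-|v|)}$ for all $|v|\le\lambda$. By (10), the integral in (7) is at most
$$C\,\frac{\rho^{2d}}{d^2}\int|f^*(t)|^2e^{-\kappa d(1-|f^*(t)|)}dt.\tag{12}$$

Let $A_s=\{1-|f^*|\le s\}$. The function $(1-|f^*(t)|^2)^{1/2}$ is subadditive, since it is proportional to the $L^2$-norm of $e^{it(\xi_1-\xi_2)}-1$. For $s\le1/4$ and $k=\lfloor1/(2\sqrt s)\rfloor$, the $k$-fold sum $A_s+\dots+A_s$ is thus contained in $\{|f^*|^2\ge1/2\}$, a set of measure at most $2R$. This sum of compact sets has measure at least $k|A_s|$. Consequently
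$$\int_{A_s}|f^*|^2\le8R\sqrt s,$$
and this is trivially true for $s>1/4$ as well. The integral in (12) is then $O(d^{-1/2})$.

This proves the bound for $d_0<d\le\sqrt n$. If $\min(d,\lfloor\sqrt n\rfloor)\le d_0$, the zero estimator suffices. In the remaining case, use the degree $\lfloor\sqrt n\rfloor$, for which (12) is $O(1/n)$. □

### 7.4. Proof of the lower bounds in Theorem 3.1

By Proposition 2.1, the risk is at least $\kappa\psi_n\ge\kappa/n$. It is thus enough to prove the other bounds for large $n$, and up to an additive error $O(1/n)$.

**Step 1. Reduction to a random analytic curve.** Take $c=c_1$ and $f=h(\cdot-a)$. We can write $Z_j=aM_j+W_j$, where $M_j$ is Poisson$(\lambda)$ conditioned to be positive and, given $M_j$, $W_j$ is $\mathcal N(0,\sigma^2M_j)$. The law of $(M_j,W_j)$ does not depend on $a$. Set
$$V_t(u)=1+\frac{e^\lambda-1}{n}\sum_{j=1}^ne^{itW_j}u^{M_j}.$$
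Then
$$1+(e^\lambda-1)\tilde g^*(t)=V_t(e^{ita}),\qquad \mathbb EV_t(u)=e^{\lambda h^*(t)u}.$$

Write $V_t(u)-\mathbb EV_t(u)=\sum_mD_m(t)u^m$. For $k=0,1,2$, we have $\mathbb E|D_m^{(k)}(t)|^2\le Cm^k\,\mathbb P(M_1=m)/n$. Bounding a function by its value at $0$ plus the integral of its derivative, we obtain
$$\mathbb E\sum_m2^m\sup_{|t|\le1}\big(|D_m(t)|+|D_m'(t)|\big)\le Cn^{-1/2}.$$
On an event $\Omega$ of probability at least $0.9$, this sum is at most $10Cn^{-1/2}$. On $\Omega$, for large $n$, $|t|\le1$ and $|u|\le2$, we may define
$$v_t(u)=\lambda h^*(t)u+\operatorname{Log}\big(V_t(u)e^{-\lambda h^*(t)u}\big).$$
This function is holomorphic in $u$, and
$$e^{v_t}=V_t,\qquad |v_t(u)-\lambda h^*(t)u|\le Cn^{-1/2},\qquad|\partial_tv_t(u)|\le C.\tag{13}$$

Let $\hat f\in\mathcal C_d$. If $\pi\ell<1$, its loss is at least the constant $(2\pi)^{-1}\int_{|t|>1}h^*(t)^2dt$. Otherwise its loss is at least $(2\pi\lambda^2)^{-1}\min_PQ_a(P)$, where $P$ ranges over the complex polynomials of degree at most $d$ and
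$$Q_a(P)=\int_{-1}^1\big|P(V_t(e^{ita}))-\lambda h^*(t)e^{ita}\big|^2dt.$$

Let $\|\cdot\|_{\mathbb T}$ be the $L^2$-norm for the uniform probability on $|u|=1$. Fix the $(M_j,W_j)$ and let $a\to\infty$. By the Riemann–Lebesgue lemma, the coefficients of the quadratic function $Q_a$ converge to those of
$$Q_\infty(P)=\int_{-1}^1\|P(V_t(u))-\lambda h^*(t)u\|_{\mathbb T}^2\,dt.$$
The quadratic part of $Q_\infty$ is positive definite, because $V_t$ is nonconstant for small $t$. Hence $\min Q_a\to\min Q_\infty$. Put
$$\varepsilon(v)=P(e^v)-v,\qquad I(P)=\int_{-1}^1\|\varepsilon\circ v_t\|_{\mathbb T}^2\,dt.$$
On $\Omega$, (13) gives $Q_\infty(P)\ge I(P)/2-C/n$. Fatou's lemma yields
$$\mathcal R_n(\mathcal C_d,\mathcal S)\ge\kappa\,\mathbb E\Big[1_\Omega\min\big(1,\inf_PI(P)\big)\Big]-C/n.\tag{14}$$

**Step 2. The case $\lambda<\pi$.** On the annulus of (11), let
$$\omega(v)=\Phi(e^v)^{-d-2}\,\Phi'(e^v)\,e^v.$$
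The function $P\Phi^{-d-2}\Phi'$ is holomorphic outside $\Gamma$ and is $O(|z|^{-2})$ at infinity. So $\oint_{|v|=\lambda}P(e^v)\omega(v)dv=0$. An integration by parts, followed by the residue theorem outside $\Gamma$, gives
$$\oint_{|v|=\lambda}\varepsilon(v)\omega(v)dv=-\frac1{d+1}\oint_{\partial\Gamma}\Phi(z)^{-d-1}\frac{dz}z=\frac{2\pi i}{d+1}\,\Phi(0)^{-d-1}.\tag{15}$$

Suppose that $d\le\kappa_1\sqrt n$ and $|t|\le\kappa_1d^{-1/2}$, with $\kappa_1$ small. By (13), $|v_t(u)-\lambda u|\le\delta_0/d$ on the unit circle. The contour in (15) can then be deformed, within the annulus, into the image of the unit circle under $v_t$. On that curve $|\omega|\le C$ by (11), and $|\partial_uv_t|\le C$ by Cauchy's inequality. Therefore
$$\|\varepsilon\circ v_t\|_{\mathbb T}\ge\kappa\rho^d/d .$$
Integrating over $|t|\le\kappa_1d^{-1/2}$ gives $I(P)\ge\kappa d^{-5/2}\rho^{2d}$, and (14) concludes. If $d>\kappa_1\sqrt n$, then $\rho^{2d}=O(1/n)$ and there is nothing to prove.

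**Step 3. The case $\lambda\ge\pi$.** For large $n$, (13) implies $|\partial_uv_0-\lambda|\le\lambda/2$ on the closed unit disc. Hence $|v_0(u')-v_0(u)|\ge\lambda|u'-u|/2$ there.

Let $|u|=1-s<1$ and $|t|\le\kappa_2s$, with $\kappa_2$ small. By (13) and Rouché's theorem on the circle $|u'-u|=s/2$, there is a point $u'$ with $|u'|\le1-s/2$ and $v_t(u')=v_0(u)$. The Cauchy–Schwarz inequality, applied to the Taylor series of $\varepsilon\circ v_t$, gives
$$|\varepsilon(v_0(u))|^2\le(2/s)\,\|\varepsilon\circ v_t\|_{\mathbb T}^2 .$$
Averaging over $|t|\le\kappa_2s$, we get
$$|\varepsilon(v_0(u))|\le\frac{C\sqrt{I(P)}}{1-|u|}.\tag{16}$$

The variable $\operatorname{Im}(e^{-i\lambda}V_0(i))$ is an average of $n$ i.i.d. bounded, centered and nondegenerate variables. By the central limit theorem, it is nonnegative with probability tending to $1/2$. So, on a subset of $\Omega$ of probability at least $1/3$,
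$$\operatorname{Im}v_0(i)\ge\lambda\ge\pi .$$
Since $v_0(0)=0$, there is then a $y\in(0,1]$ with $\operatorname{Im}v_0(iy)=\pi$. As $v_0(\bar u)=\overline{v_0(u)}$, we have
$$v_0(iy)-v_0(-iy)=2\pi i,\qquad V_0(iy)=V_0(-iy)=:z_1,\qquad |z_1|\ge e^{-\lambda-1}.$$

Integrate along the image of the segment $[-iy,iy]$ under $v_0$. The term containing $P$ is the integral of a polynomial over a closed curve, so
$$\int\varepsilon(v)(e^v-z_1)e^v\,dv=-\int v\,(e^{2v}-z_1e^v)\,dv=\pi iz_1^2 .$$
On the segment, $|V_0(u)-z_1|\le C(y-|u|)\le C(1-|u|)$. By (16), the left side has modulus at most $C\sqrt{I(P)}$. Thus $I(P)\ge\kappa$ for every polynomial $P$, whatever its degree, and (14) concludes. □

### 7.5. Proof of Proposition 3.2

The quantity $\log(1/\rho)$ is the value at $0$ of the Green function of the exterior of $\Gamma$ with pole at infinity. So $\rho$ increases with the set.

For $b<1$, the disc $D_b=\{(1+u)/(1-u):|u|\le b\}$ has center $(1+b^2)/(1-b^2)$ and radius $2b/(1-b^2)$. Its value of $\rho$ is therefore $2b/(1+b^2)$. Power series give
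$$\Big|\operatorname{Log}\frac{1+u}{1-u}\Big|\le2\operatorname{artanh}|u|,\qquad|\tanh(v/2)|\le\tan(|v|/2).$$
Hence $D_{\tanh(\lambda/2)}\subset\Gamma$, and $\Gamma\subset D_{\tan(\lambda/2)}$ if $\lambda<\pi/2$. The first two claims follow.

Now let $\lambda\ge3$ and $\eta=\pi-\lambda$. Extend $G(v)=\log|\Phi(e^v)|$ by zero where $e^v\in\Gamma$. This function is subharmonic and $2\pi i$-periodic. By monotonicity, it is bounded by an absolute constant $C_0$ on $|\operatorname{Re}v|\le1$.

It vanishes on the horizontal sides of the rectangle $\{x+iy:|x|\le\sqrt\eta,\ |y-\pi|\le2\eta\}$, because $\eta+(\lambda-\eta)^2\le\lambda^2$. In this rectangle, the maximum principle gives
$$G(x+iy)\le2C_0\,\frac{\cosh(x/2\eta)\cos((y-\pi)/2\eta)}{\cosh(1/(2\sqrt\eta))}.$$
The Green function is thus at most $4C_0e^{-1/(2\sqrt\eta)}$ on the unit circle, and hence at $0$. □

### 7.6. Proof of Theorem 4.1

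The term $\psi_n$ comes from Proposition 2.1. Take $c=c_1$. For $a>0$, put
$$p=\tfrac12h+\tfrac14h(\cdot-a)+\tfrac14h(\cdot+a),\qquad b=\tfrac12h-\tfrac14h(\cdot-a)-\tfrac14h(\cdot+a).$$
Then $|b|\le p$, $\int b=0$, $p^*(t)=h^*(t)\cos^2(at/2)$ and $b^*(t)=h^*(t)\sin^2(at/2)$. Let $\bar s=1-e^{-2\lambda}$ and, for $0\le s\le\bar s$,
$$f_s=\frac1\lambda\sum_{m\ge1}\frac1m\Big[\frac{\bar s^m}2\,p^{\star m}+\Big(\frac{\bar s^m}2-s^m\Big)b^{\star m}\Big].$$
Each bracket is even and nonnegative. The total mass is $-\log(1-\bar s)/(2\lambda)=1$. Since $(p^*)^m+(b^*)^m\le h^*$, we have $|f_s^*|\le h^*$. Thus $f_s\in\mathcal S^{\rm ev}$. Moreover,
$$\lambda f_s^*=\lambda f_0^*+\log(1-sb^*).\tag{17}$$
By (1), the corresponding density of the increments is affine in $s$:
$$g_s=(1-s/\bar s)\,g_0+(s/\bar s)\,g_{\bar s}.$$

Let $\hat f\in\mathcal D_d$ have finite maximal risk. Generate each $Z_j$ by choosing, with an independent coin of parameter $s/\bar s$, between a draw from $g_0$ and a draw from $g_{\bar s}$. Given $S$ and these $2n$ draws, the mean of $\hat f$ is an $L^2$-valued polynomial in $s$ of degree at most $d$. Its value at each $s$ is integrable. By Lagrange interpolation, $\mathbb E_s\hat f$ is also a polynomial of degree at most $d$.

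Write $s=\bar s(1+\cos\phi)/2$ and
$$q(t)=\frac{\bar s\,b^*(t)}{\big(1+\sqrt{1-\bar s\,b^*(t)}\big)^2}.$$
Then $1-sb^*=(1-2q\cos\phi+q^2)/(1+q)^2$, and
$$\log(1-2q\cos\phi+q^2)=-2\sum_{k\ge1}\frac{q^k}k\cos k\phi .$$
Integrate $\mathbb E_s\hat f-f_s$ against $\pi^{-1}\cos((d+1)\phi)$ on $[0,\pi]$. The polynomial contributes zero, so (17) and Plancherel's formula give
$$\sup_s\mathbb E_s\|\hat f-f_s\|^2\ge\sup_s\|\mathbb E_s\hat f-f_s\|^2\ge\frac1{2\pi\lambda^2(d+1)^2}\int q(t)^{2d+2}dt.\tag{18}$$

Put $\tau=\tanh(\lambda/2)=\bar s/(1+e^{-\lambda})^2$. Since $\sqrt{1-\bar sb^*}\le e^{-\lambda}+e^\lambda(1-b^*)/2$, we have
$$q\ge\tau\,b^*\exp\big(-e^\lambda(1-b^*)\big).$$
Thus $q^{d+1}\ge\frac14\exp(-e^\Lambda)\,\tau^{d+1}$ wherever $1-b^*\le1/(d+1)$. This condition holds as soon as
$$\sigma^2t^2\le\frac1{d+1}\qquad\text{and}\qquad\cos^2(at/2)\le\frac1{2(d+1)}.$$
For $a$ large enough, these $t$ form a set of measure at least $\kappa/d$. As $\tau/\lambda$ is bounded below for $\lambda\le\Lambda$, the right side of (18) is at least $\kappa d^{-3}\tau^{2d}$. □

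### 7.7. Proof of Theorem 4.2

For even $f$, the function $w$ takes its values in $\Gamma_0=[e^{-\lambda},e^\lambda]$. Let $T_d$ be the Chebyshev polynomial, and use (9) with
$$F_d(z)=T_d\Big(\frac{\cosh\lambda-z}{\sinh\lambda}\Big).$$
Keep $\tau=\tanh(\lambda/2)$. From $T_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$, we get $F_d(-x)\ge\frac12(\tau^{-1}+x/\sinh\lambda)^d$ for $x\geq 0$. So (10) holds with $\tau$ in place of $\rho$.

We have $|F_d|\le1$ on $\Gamma_0$, and $|F_d|\le\tau^{-d/2}$ inside a fixed ellipse surrounding $\Gamma_0$ and avoiding $(-\infty,0]$. Lemma 7.1 applies, and the integral in (7) is at most $Cd^{-2}\tau^{2d}\int|f^*|^2$. For $d>\sqrt n$, use the degree $\lfloor\sqrt n\rfloor$. □

### 7.8. Proof of Theorem 4.3

All constants here are uniform for $\lambda\le\Lambda$. Note that $\hat r\le r(\lambda)\le r(\Lambda)<1$. Put $\zeta=(z-\hat r)/(1-z\hat r)$. Expanding $(1+z\beta_j)/(1-z\beta_j)$ in powers of $e^{itZ_j}$ gives
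$$H_t(z)=H_\infty(z)+\frac{2z(1-\hat r^2)}{(1-z\hat r)^2}\sum_{k\ge1}\zeta^{k-1}\,\tilde g^*(kt).\tag{19}$$
At $z=\hat r$, we have $\zeta=0$, and (19) becomes $H_t(\hat r)=H_\infty(\hat r)\,\hat w(t)$. On $[-\pi\ell,\pi\ell]$, therefore,
$$\hat f^*=\hat\theta^{-1}\operatorname{Log}\hat w-\hat\theta^{-1}\sum_{m>d}L_m\hat r^{\,m}.\tag{20}$$

Both $w$ and $\hat w$ lie in the disc of center $1$ and radius $e^\Lambda-1<1$, where $\operatorname{Log}$ is Lipschitz. Also $\operatorname{Log}w=\theta f^*$ and $\hat\theta\ge\lambda c_0/c_1$. By (4),
$$\mathbb E|\hat\theta^{-1}\operatorname{Log}\hat w(t)-f^*(t)|^2\le C/n.$$

It remains to bound the series in (20). On the circle $|z|=m/(m+1)$, the real parts of $H_t$ and $H_\infty$ are at least $(1-|z|)/(1+|z|)=1/(2m+1)$. On the same circle,
$$1-|\zeta|^2=\frac{(1-|z|^2)(1-\hat r^2)}{|1-z\hat r|^2}\ge\frac{2\kappa}m .$$
Cauchy's inequality and (19) give
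$$|L_m(t)|\le Cm\sum_{k\ge1}(1-\kappa/m)^{k-1}|\tilde g^*(kt)|.$$
Since $|g^*|\le|f^*|$, we have $\mathbb E\int_{-\pi\ell}^{\pi\ell}|\tilde g^*(kt)|^2dt\le R+2\pi\ell/n\le C$ for every $k\geq 1$. By Minkowski's inequality,
$$\Big(\mathbb E\int_{-\pi\ell}^{\pi\ell}|L_m(t)|^2dt\Big)^{1/2}\le Cm^2 .$$
In this norm, the last term of (20) is at most $C\lambda^{-1}\sum_{m>d}m^2r(\lambda)^m\le Cd^2r(\lambda)^d$. □

### 7.9. Proof of Theorem 4.4

We shall choose the branch of the logarithm from $O(\log n)$ observations. The following lemma controls the set where the choice is wrong. It is a quantitative intermediate value theorem, in the spirit of arguments of Green and Konyagin (2009) and Sanders (2006).

**Lemma 7.2.** *Let $F=\phi^*$ be real valued, with $\int|\phi|\le L$ and $L\ge1$. Then*
$$|\{F>1/2\}|\le(40L)^{32L+2}\,|\{1/4\le F\le3/4\}|.$$

*Proof.* Call the two sets $E$ and $B$. They are bounded, and we may assume $|E|>0$. The function
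$$\nu(s)=\max_{|y|\le s}|E\setminus(E+y)|$$
is continuous and nondecreasing from $0$ to $|E|$, and $\nu(2s)\le2\nu(s)$. Let $D=40L$ and choose $s_j$, $j\geq 1$, with $\nu(s_j)=D^{-j}|E|$. Then $s_{j+1}<s_j/2$.

Consider an index $j$ with $\nu(s_{j+1})\ge|B|$. Choose $|y|\le s_j$ such that $\{t\in E:t+y\notin E\}$ has measure $\nu(s_j)$. Let $T$ be uniform on this set, and let $Y$ be independent and uniform on $[-s_{j+1},s_{j+1}]$. Each of the four events
$$T+Y\notin E,\qquad T+y+Y\in E,\qquad T+Y\in B,\qquad T+y+Y\in B$$
has probability at most $1/D$. Outside them, $F(T+Y)-F(T+y+Y)\ge1/2$. Since $|F|\le L$,
$$\frac14\le\mathbb E\big[F(T+Y)-F(T+y+Y)\big]\le\int|\phi(x)|\min(2,s_j|x|)\min\Big(1,\frac1{s_{j+1}|x|}\Big)dx .$$

For each $x$, sum the product of the two minima over $j$. The indices with $s_j|x|\le1$ contribute at most 2. Those with $s_{j+1}|x|>1$ contribute at most 4. At most one index remains, and it contributes at most 2. Hence at most $32L$ indices satisfy $\nu(s_{j+1})\ge|B|$, which proves the lemma. □

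We may assume $n$ large. Put $v=\theta f^*$ and $\delta=e^{-\lambda}/6$. Let $\mathcal V$ be a countable subset of
$$\{\theta'\varphi^*:\ \theta'\in[c_0\Delta,\lambda],\ \varphi\in\mathcal S\}$$
that is dense in it for the uniform norm. For $k\le n$ and $U\ge1$ to be chosen, let $\check v$ be the first element of $\mathcal V$ that minimizes, up to $1/U$, the criterion
$$v'\mapsto\big|\{|t|\le U:\ |e^{v'(t)}-\hat w_k(t)|>2\delta\}\big|.$$
It depends only on $S,Z_1,\dots,Z_k$.

By density, the infimum of the criterion is at most $|B_0|$, where $B_0=\{|t|\le U:|\hat w_k-w|>\delta\}$. So $|e^{\check v}-w|\le3\delta$ on $[-U,U]$, outside a set of measure at most $2|B_0|+1/U$. Also $\int_{|t|>U}|v-\check v|^2\le CU^{-2\alpha}$. By (5), the set $B_1=\{|e^{v-\check v}-1|>1/2\}$ satisfies
$$\mathbb E|B_1|\le C\big(Ue^{-\kappa k}+U^{-1}+U^{-2\alpha}\big).\tag{21}$$

The functions $F=\pm\operatorname{Im}(v-\check v)/\pi$ satisfy the assumptions of Lemma 7.2 with $L=1+\lambda$. Outside $B_1$, they take their values in $2\mathbb Z+[-1/6,1/6]$. The set $B_2=B_1\cup\{|F|>1/2\}$ therefore has measure at most $C|B_1|$. Outside $B_2$,
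$$v=\check v+\operatorname{Log}(we^{-\check v}),\qquad|we^{-\check v}-1|\le1/2.$$

With $J=\lceil\log_2n\rceil$, define
$$\hat f^*=\frac{1_{[-\pi\ell,\pi\ell]}}{\hat\theta}\Big(\check v+\sum_{m=1}^J\frac{(-1)^{m+1}}m\big(\hat we^{-\check v}-1\big)^m\Big).$$
This estimator belongs to $\mathcal D_{k+J}$. Let $|t|\le\pi\ell$. If $t\notin B_2$ and $|\hat w(t)-w(t)|\le\delta$, then $|\hat we^{-\check v}-1|\le2/3$ at $t$, and
$$|\hat f^*(t)-f^*(t)|\le C\big(2^{-J}+|\hat w(t)-w(t)|+|\hat\theta-\theta|\big).$$
In all cases $|\hat f^*(t)-f^*(t)|^2\le Cn^{A_1}$, with $A_1$ depending only on $\lambda$. By (4) and (5),
$$\mathbb E\|\hat f-f\|^2\lesssim\psi_n+n^{A_1}\big(\ell e^{-\kappa n}+\mathbb E|B_1|\big).$$
Take $U=n^{A_2}$ with $A_2\min(1,2\alpha)\ge A_1+1$, and then $k=\lceil A_3\log n\rceil$ with $A_3$ large enough. By (21), the last term is $O(1/n)$, while $k+J=O(\log n)$. □

## 8. Appendix

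The following facts are classical; see Gaier (1987, Chapter I). The two bounds follow from Cauchy's formula on an inner level curve of $\Phi$ and from the maximum principle.

**Lemma 8.1.** *(Faber polynomials) Let $\Gamma$ be a compact set bounded by an analytic Jordan curve, and let $\Phi$ be its normalized exterior conformal map. Let $F_d$ be the polynomial part of the expansion of $\Phi^d$ at infinity, which has degree $d$. There are a compact set $\Gamma'$ in the interior of $\Gamma$ and constants $C$ and $q_0<1$ such that $\Phi$ extends to an injective, holomorphic and nonvanishing function on $\mathbb C\setminus\Gamma'$ and, for all $d\ge1$,*
$$|F_d-\Phi^d|\le Cq_0^d\ \text{ on }\mathbb C\setminus\Gamma',\qquad|F_d|\le Cq_0^d\ \text{ on }\Gamma'.$$
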